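# Convergence and Limit Gains of Nonlinear PI Consensus with Unknown Control Directions under Switching Topologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonlinear PI protocol of Wang, Psillakis and Sun drives the differences between single-integrator agents with unknown control directions to zero. This paper asks whether the agents come to rest, and whether they end up with feedback of the correct sign. We consider finitely many topologies that recur uniformly and have a strongly connected union. If the switching is periodic, or the topologies are balanced with respect to a common weight vector, the closed loop converges from every initial state outside an explicit null set that does not depend on the topologies. This covers almost all initial positions when the integrators start at zero. The restriction on the switching cannot be dropped. For two agents with input gains of equal sign, each point of an open set of initial positions admits a switching signal that meets the assumptions of the original consensus theorem and makes the agreed value oscillate forever. Finally, for each signal and almost every initial state, integrators included, a convergent solution has at most one limit gain of the wrong sign. This bound is attained on open sets.

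**Index Terms:** Unknown control directions, consensus, nonlinear PI, switching topologies, limit gains.

## I. Introduction

Nussbaum gains [2] and nonlinear PI controllers [3] compensate for an unknown control direction by trying both feedback signs. Psillakis [4] used the second method to obtain consensus over switching graphs that are balanced and strongly connected. Wang, Psillakis and Sun [1] then gave a protocol for unbalanced graphs with a jointly strongly connected basis. Their theorem gives boundedness and $x_i-x_k\to0$. It does not say whether the common value has a limit, or which feedback signs the agents finally use.

Other controllers are available for related problems. The design in [5] regulates a separate error variable at each agent and has an explicit limit on fixed strongly connected graphs. The design in [6] allows switching graphs that jointly contain a spanning tree. These results do not describe the closed loop of [1], whose gains depend on nonmonotone integrators driven by signals that are only known to be square integrable.

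For a single plant, Townley [7], [8] studied whether the limit gain of a universal adaptive stabilizer is generically stabilizing, and found that the answer depends on the controller. For linear networks, Sinha and Ghose [9] showed that pursuit on a fixed cycle tolerates at most one negative gain. Constant matrices of the form "signed diagonal times Laplacian" also occur in the Wiener–Hopf factorization of Markov chains [10]. To our knowledge, neither the convergence nor the limit gains of the protocol of [1] have been determined, even for a fixed graph.

This paper makes three contributions, all for single integrators and finitely many uniformly recurring topologies with a strongly connected union.

1. Under periodic or commonly balanced switching, the closed loop converges from every initial state that satisfies an explicit, generic nonresonance condition (Theorem 1).
2. For each switching signal and almost every initial state of agents and integrators, a convergent solution has at most one limit gain of the wrong sign. Any prescribed agent is the exception on some open set (Theorem 2).
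3. Consensus can occur without convergence under the assumptions of [1]. We show this for two agents with input gains of equal sign, an open set of initial positions, and a signal that depends on the initial position (Theorem 3). Thus removing the balance assumption preserves consensus but can destroy convergence.

The proofs use a maximum principle for gains of mixed signs. It combines the usual argument for positive gains [11] with the forward–backward viewpoint of [10]. The reduction of convergence to the independence of branches of a nonmonotone function is an idea from viscous diffusion and viscoelasticity [12], [13]. The independence needed here is proved by complex continuation of a first integral of the protocol. Theorem 2 also uses the standard method of invariant cones [14].

Section II states the problem and three lemmas, whose proofs are in the appendices. Section III proves the main results, Section IV gives an example, and Section V concludes.

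**Notations:** $\mathbf 1$ is the vector of ones, $\max\xi$ is the largest entry of $\xi$, and $\operatorname{osc}\xi=\max\xi-\min\xi$. "Null" and "almost every" refer to Lebesgue measure. The letter $C$ denotes positive constants that may change from line to line.

## II. Problem Formulation and Preliminaries

### A. Preliminaries

Let $\mathcal V=\{1,\dots,N\}$ with $N\ge2$. A topology is given by weights $a_{ik}\ge0$ with $a_{ii}=0$. Its Laplacian acts by $(L\xi)_i=\sum_k a_{ik}(\xi_i-\xi_k)$. We call $k$ a neighbor of $i$ if $a_{ik}>0$, and write $d_i=\sum_ka_{ik}$.

**Assumption 1.** The signal $L(t)$ is piecewise constant with values in $\{L_1,\dots,L_m\}$, and the union of these graphs is strongly connected. There are $T,\tau>0$ such that each $L_\ell$ is active for a total time of at least $\tau$ in every interval of length $T$.

**Remark 1.** In [1], the strongly connected subgraphs without incoming links are required to have a strongly connected union that covers $\mathcal V$. This is called a *jointly strongly connected basis*. A positive dwell time and bounded reactivation times for each topology are also required. These conditions imply Assumption 1.

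Put $P=4NT$, and let $\underline a$ and $\bar a$ be the smallest and largest positive weights. Let $\mathcal A$ be the set of measurable weights on $[0,P]$ such that $0\le a_{ik}\le\bar a$ and

$$\int_t^{t+T}a_{ik}(s)\,ds\ge\tau\underline a,\qquad 0\le t\le P-T,$$

whenever $k$ is a neighbor of $i$ in the union graph. This set contains every time shift of the signal and is weak-* compact. By the Arzelà–Ascoli theorem, the transition matrix of a linear system whose coefficients are linear in the weights is continuous on $\mathcal A$.

**Lemma 1.** *Let $\xi$ solve*

$$\dot\xi=-\operatorname{diag}(\gamma(t))L(t)\xi \tag{1}$$

*with bounded measurable gains and weights. Suppose that $\mathcal V$ is partitioned into $R$ and $W$, with $\gamma_i(t)\ge0$ on $R$ and $\gamma_i(t)\le0$ on $W$. Let $M_R=\max_{i\in R}\xi_i$ and $M_W=\max_{i\in W}\xi_i$, an empty maximum being $-\infty$.*

*(a) Each of the inequalities $M_R\le M_W$ and $M_R<M_W$ remains true once it holds. The function $M_W$ is nondecreasing while $M_R\le M_W$, and $M_R$ is nonincreasing while $M_R\ge M_W$. In particular, on a half-line $\max\xi$ is eventually monotone.*

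*(b) Let $\gamma$ be constant and let the weights belong to $\mathcal A$. Suppose that $\xi(0)\notin\mathbb R\mathbf 1$ and that no agent with $\gamma_i=0$ attains $\max\xi(0)$. Then $\max\xi$ is not constant on $[0,P]$. If also $M_R(0)\le M_W(0)$, then*

$$M_W(P)>\max\{M_W(0),M_R(P)\}.$$

*Proof.* See Appendix A. ∎

### B. Problem formulation

The agents obey $\dot x_i=b_iu_i$, with unknown constant input gains $b_i\ne0$. Let $e=L(t)x$ and $\lambda_1,\lambda_2>0$. The protocol of [1] is

$$u_i=S_i\cos(S_i)\,e_i\,(\lambda_1x_ie_i+\lambda_2z_i),\qquad \dot w_i=x_i^2e_i^2,\qquad \dot z_i=x_ie_i, \tag{2}$$

where

$$S_i=\tfrac12x_i^2+E_i,\qquad E_i=\lambda_1w_i+\tfrac12\lambda_2z_i^2 .$$

The closed-loop state is $X=(x,w,z)\in\mathbb R^{3N}$. An initial state is *standard* if $w(0)=z(0)=0$, as in [1]. Every state with $x\in\mathbb R\mathbf 1$ is an equilibrium, and below the word refers to these states.

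Define

$$Q_i=b_iS_i\cos S_i,\qquad g_i(X)=-\lambda_2Q_iz_i,\qquad \hat g_i=g_i-\lambda_1Q_ix_ie_i .$$

Then $\dot x_i=-\hat g_ie_i$, so $x$ solves (1) with $\gamma=\hat g$. If $X(t)$ tends to an equilibrium $X^*$, then $\hat g_i(t)$ tends to the *limit gain* $g_i(X^*)$. A negative limit gain has the *wrong sign*: the agent eventually moves away from the weighted average of its neighbors whenever it differs from that average.

Our objective is to decide whether $X(t)$ converges, and how many limit gains can be negative. Let $\sigma_i$ solve the scalar equation

$$\sigma_i'=1+b_i\sigma_i\cos\sigma_i,\qquad \sigma_i(E_i(0))=S_i(0). \tag{3}$$

The right-hand side has arbitrarily large positive and negative zeros. Hence $\sigma_i$ is bounded and analytic on $\mathbb R$.

**Lemma 2.** *Under Assumption 1, every solution is defined and bounded on $[0,\infty)$ and satisfies $S_i=\sigma_i(E_i)$. Moreover, $w(t)$ has a limit $w^*$ and $\operatorname{osc}x(t)\to0$. With*

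$$H_i(\zeta)=\sigma_i\!\left(\lambda_1w_i^*+\tfrac12\lambda_2\zeta^2\right)-\lambda_1w_i^*-\tfrac12\lambda_2\zeta^2,$$

*we have $H_i(z_i)-x_i^2/2\to0$. If $x(t)$ converges, then so does $X(t)$.*

*Proof.* See Appendix B. ∎

To describe the exceptional initial states, put

$$\mathcal D_i=\{s\in\mathbb C:1+b_is\cos s\neq0\},\qquad \rho_i(s)=\frac{b_is\cos s}{1+b_is\cos s}.$$

If $S_i(0)\in\mathcal D_i$, let $\Sigma_i$ be the set of values

$$\tfrac12x_i(0)^2+\int\rho_i(s)\,ds \tag{4}$$

over all paths in $\mathcal D_i$ from $S_i(0)$ to a zero of $s\cos s$. Otherwise let $\Sigma_i=\emptyset$. Each $\Sigma_i$ is countable, since there are countably many endpoints and homotopy classes.

**Definition 1.** An initial state is *nonresonant* if one of the sets $\Sigma_j$ is nonempty and disjoint from all the others. In proofs we number the agents so that $j=1$.

This condition involves neither the topologies nor the switching signal.

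**Lemma 3.** *(a) If all coordinates of $X(0)$ except $x_1(0)$ are fixed, then $X(0)$ is nonresonant for all but countably many $x_1(0)$. Almost every $X(0)\in\mathbb R^{3N}$ is nonresonant, and so is the standard initial state for almost every $x(0)\in\mathbb R^N$.*

*(b) Let $X(0)$ be nonresonant, with $j=1$. Let $\zeta_i$ be real analytic on an open interval $J$ with $H_i(\zeta_i(y))=y$, and put*

$$s_i(y)=y+\lambda_1w_i^*+\tfrac12\lambda_2\zeta_i(y)^2 .$$

*If $f$ is entire on $\mathbb C^{N+1}$ and $f(y,s_1(y),\dots,s_N(y))=0$ on $J$, then*

$$f(y,s,s_2(y),\dots,s_N(y))=0\qquad\text{for all }y\in J,\ s\in\mathbb C .$$

*Proof.* See Appendix C. ∎

## III. Main Results

### A. Convergence under periodic or balanced switching

**Theorem 1.** *Let Assumption 1 hold, and suppose that either*

*(i) $L(t)$ is periodic, or*

*(ii) some vector $\omega$ with positive entries satisfies $\omega^TL_\ell=0$ for all $\ell$.*

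*Then, from every nonresonant initial state, $X(t)$ converges to an equilibrium. In particular, all positions tend to one constant and all limit gains exist.*

*Proof.* Suppose that $X$ does not converge. By Lemma 2, the limit points of $x_1$ fill an interval of positive length.

*Step 1: the solution drifts along a curve of equilibria.* Each $H_i$ is analytic and tends to $-\infty$ as $|\zeta|\to\infty$. It therefore has finitely many nonnegative critical values. Choose a nondegenerate compact interval $I$ in the interior of the limit set of $x_1$, such that $0\notin I$ and $c^2/2$ is a regular value of every $H_i$ for $c\in I$. Over $I$, the solutions of $H_i(\zeta)=c^2/2$ form finitely many disjoint analytic graphs.

The position $x_1$ crosses $I$ infinitely often. By Lemma 2 and continuity, during each sufficiently late crossing every $z_i$ stays close to one of these graphs. Pass to a sequence of crossings for which the graphs are the same, say $\zeta_i(c^2/2)$. Uniformly on these crossings,

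$$X(t)-\bar X(x_1(t))\to0,\qquad \bar X(c):=\big(c\mathbf 1,\,w^*,\,\zeta(c^2/2)\big).$$

By (3),

$$g_i(\bar X(c))=-H_i'(\zeta_i(c^2/2))\ne0,\qquad c\in I. \tag{5}$$

*Step 2: the disagreement is square summable during the crossings.* Since $|\dot x|\le C|e|$,

$$|L(s)x(t)|\le|e(s)|+C\int_t^{t+T}|e|,\qquad s\in[t,t+T].$$

Also $\operatorname{osc}\xi\le C\sum_\ell|L_\ell\xi|$, because the common kernel of the $L_\ell$ is $\mathbb R\mathbf 1$. Integrating in $s$ and using Assumption 1 and the Cauchy–Schwarz inequality gives $(\operatorname{osc}x(t))^2\le C\int_t^{t+T}|e|^2$.

If $t$ is large and $x_1(t)\in I$, all $|x_i|$ are bounded away from zero on $[t,t+T]$. For such $t$,

$$(\operatorname{osc}x(t))^2\le C\sum_i\big(w_i(t+T)-w_i(t)\big). \tag{6}$$

The right-hand side is summable over any arithmetic progression of times.

*Step 3: the drift forces an identity.* Let $p$ be a period in case (i), and let $p=1$ in case (ii). For constant $\gamma$, let $\Phi_k(\gamma)$ be the transition matrix of (1) over $[kp,(k+1)p]$. It fixes $\mathbf 1$. Define an entire function of $\gamma$ by

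$$\Psi(\gamma)=\det\big(\mathrm{Id}-\bar\Phi_0(\gamma)\big)\ \text{ in case (i)},\qquad \Psi(\gamma)=\sum_i\omega_i\prod_{l\ne i}\gamma_l\ \text{ in case (ii)},$$

where $\bar\Phi_0$ is the map induced on $\mathbb C^N/\mathbb C\mathbf 1$.

Wherever $\Psi\ne0$, there is a row vector $r(\gamma)$, smooth in $\gamma$, with

$$r\mathbf 1=1,\qquad r\Phi_k=r\quad\text{for all }k. \tag{7}$$

In case (i), it is the normalized left eigenvector for the algebraically simple eigenvalue $1$. In case (ii), take $r_i=\Psi^{-1}\omega_i\prod_{l\neq i}\gamma_l$, so that $r\operatorname{diag}(\gamma)L_\ell=0$.

We claim that

$$\Psi\big(g(\bar X(c))\big)=0\qquad\text{for all }c\in I. \tag{8}$$

Otherwise this function has no zero on some nondegenerate compact interval $I'\subset I$. Each selected crossing of $I$ contains a crossing of $I'$. At the times $kp$ in a late such crossing, put

$$\delta_k=\operatorname{osc}x(kp),\qquad \gamma^k=g(X(kp)),\qquad c_k=r(\gamma^k)\,x(kp).$$

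Since $|\dot X|\le C\operatorname{osc}x$, Gronwall's inequality gives $e=O(\delta_k)$ and $\hat g-\gamma^k=O(\delta_k)$ on $[kp,(k+1)p]$. Hence

$$x((k+1)p)=\Phi_k(\gamma^k)x(kp)+O(\delta_k^2).$$

The row $r(\gamma^{k+1})-r(\gamma^k)$ is $O(\delta_k)$ and annihilates $\mathbf 1$. Together with (7), this yields

$$c_{k+1}-c_k=O(\delta_k^2),\qquad c_k-x_1(kp)=O(\delta_k).$$

By (6), the total change of $c_k$ during a crossing tends to zero. Since $\dot x_1\to0$, so does the net change of $x_1$. But that change has modulus $|I'|$, which proves (8).

*Step 4: the identity is impossible.* We first show that

$$\Psi(0,\gamma_2,\dots,\gamma_N)\ne0\quad\text{for all real nonzero }\gamma_2,\dots,\gamma_N. \tag{9}$$

This is immediate in case (ii). In case (i), failure of (9) gives a real solution of (1) with $\xi(0)\notin\mathbb R\mathbf 1$ and $\xi(p)-\xi(0)\in\mathbb R\mathbf 1$. As $\xi_1$ is constant, $\xi$ is periodic. By Lemma 1(a), $\max\xi$ is constant, and by Lemma 1(b) it equals $\xi_1$. The same argument for $-\xi$ gives $\min\xi=\xi_1$, a contradiction.

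The product $\prod\Psi(\pm\gamma_1,\dots,\pm\gamma_N)$ over all choices of signs is even in each variable. It is therefore an entire function of $\gamma_1^2,\dots,\gamma_N^2$. Along $\bar X$, with $y=c^2/2$ and $s_i$ as in Lemma 3,

$$g_i^2=2\lambda_2\,(b_is_i\cos s_i)^2\,(s_i-y-\lambda_1w_i^*).$$

Substituting these expressions gives an entire function $f(y,s_1,\dots,s_N)$, which vanishes along the curve by (8). Lemma 3(b) allows us to replace $s_1(y)$ by $0$. Thus

$$\Psi(0,\pm g_2,\dots,\pm g_N)=0$$

for some choice of signs. This contradicts (5) and (9). ∎

**Remark 2.** Case (i) includes the periodic unbalanced switching simulated in [1]. Case (ii) includes all balanced topologies, with $\omega=\mathbf 1$. For any signal satisfying Assumption 1 and any initial state, Lemmas 1(a) and 2 show that $X$ converges unless some $\hat g_i$ takes both signs at arbitrarily late times.

### B. Signs of the limit gains

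In (1), two agents with negative gains can push the maximum up and the minimum down at the same time. The next proof shows that no switching satisfying Assumption 1 removes this instability.

**Theorem 2.** *Fix any signal satisfying Assumption 1.*

*(a) For almost every $X(0)\in\mathbb R^{3N}$ the following holds. If $X(t)$ converges, then either no limit gain is negative, or exactly one is negative and all the others are strictly positive.*

*(b) For each agent $j$ there is a nonempty open set of initial states in $\mathbb R^{3N}$ from which $X(t)$ converges and the limit gain of agent $j$ is negative.*

*Proof.* (a) By Lemma 2, any limit is an equilibrium. For an equilibrium $X^*$ put

$$\gamma=g(X^*),\qquad W=\{i:\gamma_i<0\},\qquad Z=\{i:\gamma_i=0\},\qquad R=\mathcal V\setminus W.$$

We must exclude two cases: (A) $Z=\emptyset$ and $|W|\ge2$; (B) both $Z$ and $W$ are nonempty.

The closed loop has the form $\dot X=F(X,L(t)x)$, with $F$ smooth and $F(X,0)=0$. Its linearization at $X^*$ is therefore

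$$\dot v=\partial_eF(X^*,0)L(t)\xi ,$$

where $\xi$ is the position block of $v$ and solves (1). Let $\mathcal B$ be the compact set of its transition matrices over $[0,P]$, for weights in $\mathcal A$. For $B\in\mathcal B$, write $\xi^+$ for the position block of $Bv$. There is a constant $C_0$ such that

$$|Bv-v|\le C_0\operatorname{osc}\xi. \tag{10}$$

We construct a seminorm $\nu$ and a closed cone $\mathcal C\subset\mathbb R^N$ such that, for every $B\in\mathcal B$,

$$\xi\in\mathcal C,\ \nu(\xi)=1\quad\Longrightarrow\quad \xi^+\in\operatorname{int}\mathcal C,\ \ \nu(\xi^+)>1. \tag{11}$$

In case (A), take

$$\nu(\xi)=\max_W\xi-\min_W\xi,\qquad \mathcal C=\Big\{\xi:\min_W\xi\le\xi_i\le\max_W\xi\ \text{ for }i\in R\Big\}.$$

Then (11) is Lemma 1(b) applied to $\xi$ and to $-\xi$.

In case (B), take

$$\nu(\xi)=\max_{i\in W}|\xi_i|,\qquad \mathcal C=\big\{\xi:|\xi_i|\le\nu(\xi)\text{ on }R,\ \ |\xi_i|\le\tfrac12\nu(\xi)\text{ on }Z\big\}.$$

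Lemma 1(b), applied to whichever of $\pm\xi$ has $M_W(0)=1$, gives $\nu(\xi^+)>1$. The coordinates in $Z$ are constant, so their constraints become strict. For each of $\pm\xi$, Lemma 1(a) leaves two possibilities. Either $M_R(P)<M_W(P)\le\nu(\xi^+)$, or $M_R\ge M_W$ throughout and $M_R(P)\le M_R(0)\le1<\nu(\xi^+)$. So the constraints on $R$ become strict too, and (11) holds.

The set $\mathcal C\cap\{\nu=1\}$ is nonempty and compact, modulo $\mathbb R\mathbf 1$ in case (A). Hence $\nu(\xi^+)\ge\mu$ in (11) for some $\mu>1$. In both cases $\operatorname{osc}\xi\le2\nu(\xi)$ on $\mathcal C$. Define

$$K=\{v\in\mathbb R^{3N}:\xi\in\mathcal C,\ |v|\le\Lambda\nu(\xi)\},$$

with $\Lambda$ so large that $K\ne\{0\}$ and $\Lambda+2C_0<\mu\Lambda$. By (10) and (11), every $B\in\mathcal B$ maps the compact set $K\cap\{\nu=1\}$ into $\operatorname{int}K$. Consequently, for some $\epsilon>0$ and $\mu'>1$, every matrix within $\epsilon$ of $\mathcal B$ preserves $K$ and multiplies $\nu$ by at least $\mu'$ on $K$.

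Let $\mathcal F_k$ be the nonlinear flow map from time $kP$ to time $(k+1)P$. It fixes $X^*$, and $D\mathcal F_k(X^*)\in\mathcal B$. Its second derivatives near $X^*$ are bounded uniformly in $k$. Choose a closed ball $U$ about $X^*$ on which $\|D\mathcal F_k-D\mathcal F_k(X^*)\|\le\epsilon$ for all $k$.

Let $\mathcal S_n$ be the closed set of states at time $nP$ whose solutions lie in $U$ at all times $kP$ with $k\ge n$. Suppose two points of $\mathcal S_n$ differ by a nonzero element of $K$. By the integral mean value formula, the difference of their solutions at these times stays in $K$ and grows without bound. This is impossible in $U$.

Thus $\mathcal S_n$ meets each line parallel to a fixed nonzero vector of $K$ at most once. By Fubini's theorem it is null. So is its preimage at time zero, because the flow is a diffeomorphism onto its image. The interiors of countably many balls $U$ cover all equilibria of types (A) and (B). Taking the union over these balls and over $n$ proves (a).

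(b) Choose $c\ne0$ with $\cos(c^2/2)\ne0$. Let $X^0=(c\mathbf 1,0,z)$, where $z_j=0$ and the other $z_i$ are small, with signs chosen so that $g_i(X^0)>0$.

Apply Lemma 1 to $\pm\xi$, with $\gamma=g(X^0)$ and $W=\emptyset$. The maximum of $\xi$ cannot increase and the minimum cannot decrease. If $\xi(0)\notin\mathbb R\mathbf 1$, agent $j$ does not attain both, so one of them changes on $[0,P]$. By compactness, there is $\kappa<1$ with

$$\operatorname{osc}\xi(P)\le\kappa\operatorname{osc}\xi(0)$$

for all weights in $\mathcal A$. With a larger $\kappa<1$, this remains true for time-varying gains uniformly close to $\gamma$. It therefore applies to $x$ as long as $X$ stays in a small open ball $U$ about $X^0$.

Since $|\dot X|\le C\operatorname{osc}x$, a solution starting in $U$ travels a total distance of at most $C\operatorname{osc}x(0)$ while it remains there. Perturb $z_j$ to obtain an equilibrium $X^1\in U$ with $g_j(X^1)<0$. All solutions that start close enough to $X^1$ stay near $X^1$ and converge, with a negative limit gain for agent $j$. ∎

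**Corollary 1.** *Let Assumption 1 and either (i) or (ii) hold. In particular, the graph may be fixed and strongly connected. Then for almost every $X(0)\in\mathbb R^{3N}$ the closed loop converges and at most one limit gain has the wrong sign. The number one cannot be replaced by zero.*

*Proof.* Combine Lemma 3(a) with Theorems 1 and 2. ∎

**Remark 3.** Theorem 2(a) applies with probability one after any small random perturbation of $X(0)$ that has a density. It makes no assertion about exactly standard initial states, since these form a null set in $\mathbb R^{3N}$. Theorems 1 and 3 and the example in Section IV do cover standard initial states.

### C. Consensus without convergence

**Theorem 3.** *Let $N=2$, and let $c>0$ satisfy*

$$1+b_i\frac{c^2}2\cos\frac{c^2}2<0,\qquad i=1,2 .$$

*Such a $c$ exists whenever $b_1b_2>0$. There are five topologies with a jointly strongly connected basis, and an $\epsilon>0$, with the following property. For every standard initial state with $|x_i(0)-c|<\epsilon$ and $x_1(0)\ne x_2(0)$, some switching signal with a positive dwell time and bounded reactivation times makes the limit set of each $x_i(t)$ an interval $[-A,A]$ with $A\ge c/2$.*

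*Proof.* The family of topologies will be symmetric in the two agents, so we may assume that $\delta:=x_1-x_2$ is positive initially. Write $a_1=a_{12}$ and $a_2=a_{21}$, so that $e_1=a_1\delta$ and $e_2=-a_2\delta$.

*Step 1: amplitudes and phases.* The boundedness and the identity $S_i=\sigma_i(E_i)$ in Lemma 2 hold for any switching. Put $F_i(E)=\sigma_i(E)-E$, so that $x_i^2=2F_i(E_i)$. For small $\epsilon$, the derivative $\sigma_i'$ is negative initially, hence everywhere. Thus $F_i'<-1$. Define

$$A_i=\sqrt{2F_i(\lambda_1w_i)},\qquad h_i=z_i\Big(-\lambda_2\int_0^1F_i'\big(\lambda_1w_i+\tfrac s2\lambda_2z_i^2\big)\,ds\Big)^{1/2}.$$

Then $x_i^2+h_i^2=A_i^2$ and $h_i\,\partial_zh_i=g_i$. The derivative $\partial_zh_i$ lies between two positive constants. Introduce continuous phases with $\varphi_i(0)=0$ by

$$x_i=A_i\cos\varphi_i,\qquad h_1=A_1\sin\varphi_1,\qquad h_2=-A_2\sin\varphi_2 .$$

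Differentiation gives

$$x_i\dot h_i-h_i\dot x_i=A_i^2(\partial_zh_i)e_i+O(e_i^2),\qquad A_i\dot A_i=\lambda_1F_i'(\lambda_1w_i)x_i^2e_i^2 .$$

Hence, while $c/2\le A_i\le2c$ and $|e_i|$ is below a fixed threshold,

$$\dot\varphi_i=\alpha_i\,a_i\delta,\qquad \dot A_i=-\beta_i\cos^2\!\varphi_i\,(a_i\delta)^2,\qquad C^{-1}\le\alpha_i(t),\beta_i(t)\le C. \tag{12}$$

Below we choose a small $\eta>0$ first, and then $\epsilon$ small in terms of $\eta$. The constants $C$, and those in $O(\cdot)$, depend on neither.

*Step 2: the switching rule.* The topologies are

$$(a_1,a_2)\in\{(\eta,\eta),\ (\eta,0),\ (0,\eta),\ (\eta^{-1},0),\ (0,\eta^{-1})\}.$$

The first is strongly connected, so the family has a jointly strongly connected basis.

Time is divided into *rounds*. A round activates each topology for time $\eta^4$, and then makes one *stroke* of an agent $i$, during which only $a_i$ is nonzero. A *gentle* stroke has weight $\eta$ and duration $1$. A *hard* stroke has weight $\eta^{-1}$ and duration $\eta^2$. Every infinite sequence of rounds has a positive dwell time and bounded reactivation times.

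*Half-turn* $n\ge0$ begins with the first round that starts with $\varphi_1\ge n\pi$. During it put

$$\theta=\varphi_1-n\pi,\qquad \Delta=(-1)^n(A_1-A_2),\qquad \chi=A_2(\varphi_2-\varphi_1)-D\sin\varphi_1,$$

where $D=D_n$ is the value of $\Delta$ at the beginning of the half-turn. Agent 1 is *designated* for even $n$, and agent 2 for odd $n$. At the start of each round, choose the stroke as follows.

- Agent 1 makes the stroke if $\chi\ge0$. Otherwise agent 2 does.
- The stroke is hard exactly when the chosen agent is designated, $1\le\theta\le1.2$, and $\Delta>-D/2$.

*Step 3: one half-turn.* We show by induction that every half-turn begins with

$$0<D\le0.6^nD_0,\qquad 0\le\theta\le0.1,\qquad |\chi|\le D/100, \tag{13}$$

and that it lowers each amplitude by at most $2D$. For $n=0$, (13) holds with $D_0=\delta(0)<2\epsilon$. We use a continuity argument, assuming

$$D/4\le\delta\le3D,\qquad|\chi|\le D,\qquad c/2\le A_i\le2c, \tag{14}$$

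and improving each bound. These bounds imply that (12) applies and that $\varphi_2-\varphi_1=O(D)$. Taylor's formula gives

$$\delta=\Delta\cos\theta+D\sin^2\theta+\chi\sin\varphi_1+O(D^2), \tag{15}$$

which with (13) also verifies the first bound in (14) at the start.

By (12), a stroke advances the phase of its agent by between $\eta D/C$ and $C\eta D$. The rest of the round changes the phases by $O(\eta^3D)$. A hard stroke lowers the amplitude of its agent by between $D^2/C$ and $CD^2$. All other parts of a round change the amplitudes by $O(\eta^2D^2)$.

The changes of $A_2$ and of $\sin\varphi_1$ contribute only $O(D^3+\eta D^2)$ to $\chi$ in a round. So each round moves $\chi$ toward zero, possibly past it, by between $\eta D/C$ and $C\eta D$. Therefore $|\chi|\le D/50$ throughout, and $\chi=O(\eta D)$ after at most $C/\eta$ rounds.

The sum of the phases grows by between $\eta D/C$ and $C\eta D$ per round, while their difference is $O(D)$. The half-turn thus takes between $1/(C\eta D)$ and $C/(\eta D)$ rounds. Apart from hard strokes, the amplitudes change in total by $O(\eta D)$. The rule for hard strokes now gives

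$$-0.6D\le\Delta\le1.1D\ \text{ throughout},\qquad \Delta\ge0.9D\ \text{ for }\theta\le1 .$$

While $\theta$ crosses $[1,1.2]$, both phases advance by at least $0.1$, of which only $O(\eta^2)$ occurs outside strokes. So the designated agent makes at least $1/(C\eta D)$ strokes in rounds that start there. If all were hard, $\Delta$ would fall by at least $D/(C\eta)$, which is impossible for small $\eta$. Hence one of these rounds starts with $\Delta\le-D/2$, and

$$\Delta\le-0.4D\qquad\text{for }\theta>1.2 .$$

It follows that $(\Delta/D)\cos\theta+\sin^2\theta$ is at most $2.1$. It is at least $0.9$ for $\theta\in[0,1]$, at least $\sin^21-0.6\cos1>0.38$ for $\theta\in[1,\pi/2]$, and at least $0.4$ for $\theta\in[\pi/2,\pi+0.1]$. By (15),

$$0.35D\le\delta\le2.2D.$$

The undesignated amplitude falls by $O(\eta D)$, so the designated one falls by at most $2D$. Summing over the half-turns so far gives $|A_i-c|\le\epsilon+5D_0\le11\epsilon$. All bounds in (14) are thereby improved.

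At the end of the half-turn,

$$D_{n+1}=-\Delta\in[0.4D,0.6D],\qquad \theta-\pi=O(\eta D),\qquad \chi=O(\eta D).$$

Replacing $D$ by $D_{n+1}$ changes $\chi$ by $O(\eta D^2)$. Thus (13) holds for $n+1$.

Consequently both phases tend to infinity. The amplitudes decrease to a common limit $A\ge c/2$, and $x_i=A_i\cos\varphi_i$ has the limit set $[-A,A]$. ∎

**Remark 4.** Here $g_1$ has the sign of $\sin\varphi_1$, and $g_2$ has the sign of $-\sin\varphi_2$. One agent flees while the other pursues, and they exchange roles at every turning point. By Lemma 3(a), almost all the initial positions in Theorem 3 are nonresonant. So Theorem 1 is false if both (i) and (ii) are omitted.

## IV. An Example

We show that a wrong limit gain also occurs on open sets of standard initial states. Take any fixed strongly connected graph, with $\omega^TL=0$ and $\omega$ positive. Suppose that the $b_i$ have a common sign, and that agent $j$ has a small input gain in the sense that

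$$\kappa:=\sum_{i\ne j}\frac{\omega_i}{\omega_j}\sqrt{\frac{b_j}{b_i}}<1 .$$

Choose $c>0$ with $Q_i^0:=b_i(c^2/2)\cos(c^2/2)<0$. Consider the standard initial states with $|x(0)-c\mathbf 1|<\epsilon$ and $e_i(0)>0$ for all $i\neq j$. Their positions form a nonempty open set, because the range of $L$ is $\omega^\perp$.

Fix $\vartheta>1$ with $\vartheta^2\kappa<1$. Let $U$ be a bounded neighborhood of $(c\mathbf 1,0,0)$ in which the positions are positive and all ratios $x_i/x_k$ and $Q_i/Q_i^0$ lie in $[\vartheta^{-1},\vartheta]$.

As long as $X\in U$ and $e_i>0$ for $i\ne j$, the identity $\omega^Te=0$ gives $e_j<0$. Each $z_k$ then has the sign of $e_k$, so $\dot E_k\ge0$ and $\dot x_k=Q_k\dot E_k/x_k\le0$. Hence $\dot e_i\ge d_i\dot x_i=-d_i\hat g_ie_i$. The signs of the errors therefore persist while $X\in U$. In particular, agent $j$ has the smallest position.

Since $x_ke_k$ does not change sign,

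$$E_k=\lambda_1\|x_ke_k\|_{L^2(0,t)}^2+\tfrac12\lambda_2\|x_ke_k\|_{L^1(0,t)}^2 .$$

From $\omega^Te=0$ and the triangle inequality, $\sqrt{E_j}\le\vartheta\sum_{i\ne j}(\omega_i/\omega_j)\sqrt{E_i}$. The drop $\Delta_k=(x_k(0)^2-x_k^2)/2$ lies between $\vartheta^{-1}|Q_k^0|E_k$ and $\vartheta|Q_k^0|E_k$. Also $\Delta_i\le\Delta_j+C\epsilon$, because $x_i\ge x_j$. Thus

$$\sqrt{\Delta_j}\le\vartheta^2\kappa\sqrt{\Delta_j+C\epsilon}.$$

All $\Delta_k$ and $E_k$ are therefore $O(\epsilon)$, and for small $\epsilon$ the solution never leaves $U$. Its coordinates are monotone, so it converges, with $z_j^*<0$ and $z_i^*>0$ for $i\ne j$. Exactly one limit gain is negative: agent $j$ moves away from its neighbors for all time, and consensus is reached because they catch up.

## V. Conclusion

For single integrators under Assumption 1, the protocol of [1] converges from all nonresonant initial states when the switching is periodic or commonly balanced. General unbalanced switching can keep the agreed value oscillating forever. For almost every closed-loop initial state, a convergent solution leaves at most one agent with the wrong feedback sign, and this bound is sharp. We have not settled convergence from resonant initial states, the bound of Theorem 2(a) for exactly standard initial states, or the corresponding questions for double integrators.

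## Appendix A: Proof of Lemma 1

(a) Suppose that $R$ and $W$ are nonempty. The functions $M_R$ and $M_W$ are locally Lipschitz. Almost everywhere, the derivative of each equals that of a coordinate attaining it. Hence

$$\dot M_R\le C\max\{M_W-M_R,0\},\qquad \dot M_W\ge-C\max\{M_R-M_W,0\}.$$

This proves the two monotonicity statements. It also shows that $h=M_R-M_W$ satisfies $\dot h\le C|h|$. If $h(t_0)\le0$, comparison gives $h(t)\le h(t_0)e^{-C(t-t_0)}$ for $t\ge t_0$, so both inequalities persist.

Either $h>0$ for all time and $\max\xi$ is nonincreasing, or $\max\xi$ is nondecreasing from some time on. If one of the two sets is empty, the same differentiation shows directly that $\max\xi$ is monotone.

(b) Suppose that $\max\xi\equiv M$ on $[0,P]$, and let $v=M\mathbf 1-\xi\ge0$. Then

$$\dot v_i=-\gamma_id_iv_i+\gamma_i\sum_ka_{ik}v_k .$$

If $\gamma_i=0$, then $v_i$ is a positive constant. So $v_i(t)=0$ implies $\gamma_i\ne0$. By variation of constants, it also implies that $v_i$ vanishes on $[0,t]$ if $\gamma_i>0$, and on $[t,P]$ if $\gamma_i<0$. On that interval $a_{ik}v_k=0$ almost everywhere. If $T\le t\le P-T$, every neighbor $k$ of $i$ in the union graph therefore has a zero of $v_k$ within distance $T$ of $t$.

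Start from an agent attaining the maximum at time $NT$. By strong connectivity, at most $N-1$ such steps show that every $v_k$ has a zero before time $2NT$. Starting instead at time $3NT$ shows that every $v_k$ has a zero after time $2NT$. Whatever the sign of $\gamma_k$, it follows that $v_k(2NT)=0$. Then $v\equiv0$, contrary to $\xi(0)\notin\mathbb R\mathbf 1$.

Finally, let $M_R(0)\le M_W(0)$. By (a), $\max\xi=M_W$ is nondecreasing. It is not constant, so $M_W(P)>M_W(0)$. If $M_R(P)=M_W(P)$, then (a) gives $M_R=M_W$ on $[0,P]$, and the maximum is also nonincreasing. This is a contradiction. ∎

## Appendix B: Proof of Lemma 2

As in [1], we have $x_i\dot x_i=Q_i\dot E_i$, and hence $\dot S_i=(1+b_iS_i\cos S_i)\dot E_i$. Uniqueness for this scalar equation gives $S_i=\sigma_i(E_i)$. Since $\sigma_i$ is bounded and $w_i\ge w_i(0)$, the state is bounded and the solution is global. The monotone function $w_i$ converges, so $x_ie_i$ is square integrable and $H_i(z_i)-x_i^2/2\to0$. No connectivity has been used so far.

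Next, $|\frac d{dt}x_i^2|\le C|x_ie_i|$. Hence the oscillation of $|x_i|$ on $[t,t+T]$ tends to zero. So does that of $x_i$, because a sign change forces $|x_i|$ to be small on the whole interval.

Let $x(t_n)\to\bar x$ with $t_n\to\infty$. Then $x\to\bar x$ uniformly on $[t_n,t_n+T]$, and Assumption 1 gives

$$\bar x_i(L_\ell\bar x)_i=0\qquad\text{for all }i,\ell .$$

If $\max\bar x>0$, every neighbor of a maximizing agent in the union graph is also maximizing, so $\bar x\in\mathbb R\mathbf 1$. The case $\min\bar x<0$ is symmetric, and otherwise $\bar x=0$. Thus $\operatorname{osc}x\to0$.

If $x$ converges, the limit set of $z_i$ is connected and lies in a level set of $H_i$. These level sets are finite, because $H_i$ is analytic and tends to $-\infty$ at both ends. So $z_i$ converges. ∎

## Appendix C: Proof of Lemma 3

(a) Let $y=x_1(0)^2/2$ vary, so that $S_1(0)=y+E_1(0)$. Only countably many $y$ give $S_1(0)\notin\mathcal D_1$. On each remaining interval, the values (4) form countably many analytic functions of $y$. Each has derivative

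$$1-\rho_1(S_1(0))=\frac1{1+b_1S_1(0)\cos S_1(0)}\ne0 .$$

Each therefore meets the countable set $\Sigma':=\bigcup_{i\ge2}\Sigma_i$ for only countably many $y$. The excluded states form a Borel set, being described locally by countably many analytic equations. Fubini's theorem gives both measure statements.

(b) If $S_i(0)\notin\mathcal D_i$, then $\sigma_i$ and $s_i$ are constant and need no continuation. This does not happen for $i=1$. For every other agent, let $\pi_i:\Gamma_i\to\mathcal D_i$ be the universal cover. Let $Y_i:\Gamma_i\to\mathbb C$ be the primitive (4) with a free endpoint. Its set of critical values is $\Sigma_i$. By (3), $d(\sigma_i-E)=\rho_i(\sigma_i)\,d\sigma_i$. Hence $s_i$ is $\pi_i$ composed with a local inverse of $Y_i$. In particular, $s_i'\ne0$.

*Step 1: completeness.* Give $\mathcal D_i$ the length metric $|\rho_i||ds|$, which lifts to $|dY_i|$ on $\Gamma_i$. The zeros of $\rho_i$ are isolated, so this metric induces the usual topology. The poles of $\rho_i$ are at infinite distance.

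Since $|\cos s|^2=\cos^2(\operatorname{Re}s)+\sinh^2(\operatorname{Im}s)$, we have $|\rho_i|\ge1/2$ on the disjoint square frames

$$\big|\max\{|\operatorname{Re}s|,|\operatorname{Im}s|\}-k\pi\big|\le1$$

for all large integers $k$. Infinity is therefore at infinite distance too. So $\mathcal D_i$ and $\Gamma_i$ are complete. A complete, locally compact length space has compact closed balls, by the Hopf–Rinow–Cohn-Vossen theorem [15].

Two facts follow. A line segment can be lifted through $Y_i$ until the lift reaches a critical point. Also, each ball in $\Gamma_i$ contains only finitely many critical points.

*Step 2: a slit plane for agents $2,\dots,N$.* Take a complex disc centered on $J$ in which all $s_i$ are holomorphic. The assumed identity holds on this disc. Choose $y_*$ in it, on none of the countably many lines that join a point of $\Sigma_1$ to a point of the disjoint set $\Sigma'$.

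Continue $s_2,\dots,s_N$ along the rays from $y_*$. By Step 1, a ray can be blocked only at a point of $\Sigma'$, and only finitely many rays are blocked within any given distance. These functions thus extend holomorphically to a domain $\Omega$ whose complement is a locally finite union of disjoint closed half-lines, which we call slits. By the choice of $y_*$, no slit meets $\Sigma_1$.

*Step 3: $Y_1^{-1}(\Omega)$ is connected.* Let $q\in\Gamma_1$ lie over a slit. The slit contains no critical value of $Y_1$. By Step 1, the local inverse of $Y_1$ at $q$ continues along the slit to its tip. It therefore extends to a thin neighborhood of this compact segment that meets no other slit. Within that neighborhood, the two sides of the slit are joined by a path around the tip.

Thus every point of $\Gamma_1$ has a neighborhood that meets exactly one component of the dense open set $Y_1^{-1}(\Omega)$. Since $\Gamma_1$ is connected, there is only one component.

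*Step 4: small periods.* The holomorphic function

$$q\mapsto f\big(Y_1(q),\,\pi_1(q),\,s_2(Y_1(q)),\dots,s_N(Y_1(q))\big)$$

vanishes on a nonempty open subset of $Y_1^{-1}(\Omega)$. By Step 3 it vanishes on all of that set.

Let $p_k\to+\infty$ be real zeros of $1+b_1s\cos s$. Then $\cos p_k\to0$. For large $k$, the pole of $\rho_1$ at $p_k$ is simple, and the integral around it is

$$\varpi_k=-\frac{2\pi\sqrt{-1}}{b_1(\cos p_k-p_k\sin p_k)} .$$

These periods are nonzero and tend to zero. The corresponding deck transformations preserve $\pi_1$ and add $\varpi_k$ to $Y_1$. Therefore, for $y$ near $y_*$ and all large $k$,

$$f\big(y,\,s_1(y-\varpi_k),\,s_2(y),\dots,s_N(y)\big)=0 .$$

Since $s_1$ is locally injective, the zeros of the entire function $s\mapsto f(y,s,s_2(y),\dots,s_N(y))$ accumulate at $s_1(y)$. This function is therefore identically zero. Analytic continuation in $y$ gives the conclusion on $J$. ∎
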